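# A Short Correctness Proof for the Rewriting Logic Semantics of Time Petri Nets with Inhibitor Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Arias, Bae, Olarte, Ölveczky, and Petrucci that their rewriting logic semantics of time Petri nets with inhibitor arcs is bisimilar to the standard semantics. One invariant yields both directions of the bisimulation at once, for every net, and shows that matching steps have the same rational delay and fire the same transition. Their relation must be restricted to *consistent* states, which include all reachable ones; we show that it is not a bisimulation on the whole state space. We also give a short proof that their folding test decides inclusion between satisfiable symbolic states of the same net. Finally, we show that this folding need not terminate when the parametric state-class graph is finite. Folding on firing domains does terminate in that case, and it preserves the reachable markings for each parameter valuation.

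**Keywords:** time Petri nets, inhibitor arcs, rewriting logic, bisimulation, symbolic reachability analysis

## 1. Introduction

Time Petri nets [3] attach a firing interval to each transition. With inhibitor arcs, which suspend the timer of a transition, and with parameters in the interval bounds, they can model preemptive systems whose timing is only partly known [4]. The standard semantics of these nets stores, for each enabled transition, the interval of delays after which it may still fire.

Arias et al. [1, 2] analyze such nets with Maude and SMT solving. Their rewrite theory stores a *clock* for each transition instead of an interval. The analyses therefore rest on their main semantic result, Theorem 3.5 of [1], which says that the two semantics are bisimilar.

The proof in [1] uses a relation $\approx$ that recovers clocks from intervals, with three cases for an enabled transition. It then treats the two directions of the bisimulation in separate lemmas, each split into a delay and a firing.

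We compute intervals from clocks instead: the current interval is the static interval shifted by the clock. This identity is familiar for ordinary time Petri nets [5]. Substituting it into the guard of a net step gives the guard of the rewrite step, so there is only one calculation to make. We obtain the following results.

- **Bisimulation (Theorem 3.3).** For every net, the two semantics are bisimilar, and the witness is $\approx$ restricted to consistent states. All reachable states are consistent. A restriction is necessary: read literally, the statement in [1] also covers unreachable states on which it fails (Example 3.2).
- **Folding (Theorem 4.1).** The subsumption test of [1] decides inclusion between satisfiable symbolic states of the same net. Our proof needs no unification or matching lemma.
- **Termination (Example 4.2 and Theorem 4.4).** The claim in [1] that folding terminates whenever the state-class graph is finite is false. It becomes true if firing domains are compared instead of clocks. This variant preserves reachable markings and parameter valuations, but not necessarily clock values.

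Section 2 recalls the two semantics, and Section 3 proves the bisimulation theorem. Section 4, which the main proof does not need, treats folding. Section 5 discusses related work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Transition systems and bisimulations

A *transition system* consists of a set of states, an initial state, and a step relation. A relation between the states of two such systems is a *bisimulation* if it relates the initial states and if, from any related pair, each step of either system is matched by a step of the other that leads to a related pair.

### 2.2. Time Petri nets with inhibitor arcs

A *time Petri net with inhibitor arcs* (ITPN) $\mathcal N$ has finite sets $P$ of places and $T$ of transitions, and an initial marking $M_0\in\mathbb N^P$. Each transition $t$ has input, output, and inhibition vectors ${}^\bullet t,\ t^\bullet,\ {}^\circ t\in\mathbb N^P$. It also has a static interval $J(t)=[\alpha_t,\beta_t]$, where $\alpha_t\in\mathbb Q_+$, $\beta_t\in\mathbb Q_+\cup\{\infty\}$, and $\alpha_t\le\beta_t$. Here $\mathbb Q_+$ includes $0$.

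In a marking $M$, a transition $t$ is:

- *enabled* if ${}^\bullet t\le M$;
- *inhibited* if $0<{}^\circ t(p)\le M(p)$ for some place $p$;
- *active* if it is enabled and not inhibited.

Firing $f$ in $M$ gives $M'=M-{}^\bullet f+f^\bullet$. We call $t$ *persistent* for this firing if $t\ne f$ and ${}^\bullet t\le M-{}^\bullet f$. A persistent transition is enabled in both $M$ and $M'$. The other transitions enabled in $M'$ are *newly enabled*.

We treat an interval as a pair of endpoints $X=[X^-,X^+]$ with $X^-\ge0$. Its *shift* by $d\ge 0$ is
$$X\ominus d=[\max(0,X^--d),\ X^+-d].$$
For $d,e\ge0$ we have
$$X\ominus 0=X,\qquad (X\ominus d)\ominus e=X\ominus(d+e). \tag{1}$$

**Definition 2.1 (Semantics of an ITPN [4], as given in [1]).** The states of $\mathcal S_{\mathcal N}$ are pairs $(M,I)$, where $I$ assigns to each transition an interval whose finite endpoints are rational. The initial state is $(M_0,J)$.

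For a delay $\delta$, let $I^\delta(t)=I(t)$ if $t$ is enabled and inhibited, and $I^\delta(t)=I(t)\ominus\delta$ otherwise. The step that waits $\delta$ and then fires $f$ is possible iff
$$f\text{ is active},\qquad I^\delta(f)^-=0,\qquad I^\delta(t)^+\ge0\ \text{ for all enabled }t. \tag{N}$$
It leads to $(M',I')$, where $I'(t)=J(t)$ if $t$ is newly enabled and $I'(t)=I^\delta(t)$ otherwise.

We take $\delta\in\mathbb Q_+$. In [1], $\delta$ may be real, but $(M,I^\delta)$ must be a state. This gives the same step relation. Indeed, if $\delta$ is irrational, then every shifted interval must have right endpoint $\infty$ and left endpoint below $\delta$, so any larger rational delay has the same effect.

### 2.3. The rewrite theory $\mathcal R_0$

A state of the theory $\mathcal R_0$ of [1] is a term `marking : clocks : net`. The net component never changes. The marking lists each place once, as the equations of $\mathcal R_0$ presuppose, and the clock component lists each transition once. We write such a term as $(M,c)$, with $c:T\to\mathbb Q_+$. The initial term is $(M_0,0)$.

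The theory has two rules.

- `tick` chooses $\delta\in\mathbb Q_+$ no larger than `mte`, which is the minimum of $\beta_t-c(t)$ over the active $t$, or $\infty$ if there are none. It applies `increaseClocks`, which adds $\delta$ to the clocks of the active transitions and leaves the others unchanged. We call the result $c^\delta$.
- `applyTransition` chooses an active $f$ whose clock lies in $J(f)$. It replaces $M$ by $M'$ and resets the clock of $f$. It also applies `updateClocks`, which resets the clock of each transition not enabled in $M-{}^\bullet f$.

As in [1], $\mapsto$ denotes one `tick` followed by one `applyTransition`. The $\mapsto$-step with delay $\delta$ and transition $f$ is thus possible iff
$$f\text{ is active},\qquad \alpha_f\le c^\delta(f)\le\beta_f,\qquad c^\delta(t)\le\beta_t\ \text{ for all active }t. \tag{R}$$
It leads to $(M',c')$, where $c'(t)=c^\delta(t)$ if $t$ is persistent and $c'(t)=0$ otherwise.

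## 3. Correctness of the semantics

This section recalls the relation of [1], identifies the states on which it is meaningful, and proves the bisimulation theorem.

**Definition 3.1.** The relation $\approx$ of [1] relates only states with the same marking. We have $(M,I)\approx(M,c)$ iff $c(t)=0$ for each disabled $t$ and, for each enabled $t$:

- $c(t)=\beta_t-I(t)^+$, if $\beta_t<\infty$;
- $c(t)=\alpha_t-I(t)^-$, if $\beta_t=\infty$ and $I(t)^->0$;
- $c(t)\ge\alpha_t$, if $\beta_t=\infty$ and $I(t)^-=0$.

We call $(M,I)$ *consistent* if, for each enabled $t$, there is a rational $x$ with $0\le x\le\beta_t$ and $I(t)=J(t)\ominus x$.

The first clause ignores $I(t)^-$, which is why inconsistent states must be excluded.

**Example 3.2.** Take one place holding one token. Transition $t$ consumes the token and has $J(t)=[2,2]$. Transition $u$ consumes and returns it and has $J(u)=[1,1]$. Let $I(t)=[0,2]$ and $I(u)=[1,1]$. Then $(M_0,I)\approx(M_0,0)$.

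From $(M_0,I)$, the net can fire $t$ immediately and empty the place. From $(M_0,0)$, the delay is at most $1$, so only $u$ can fire and the place stays marked. Hence the unrestricted relation $\approx$ is not a bisimulation.

**Theorem 3.3.** *Let $\mathcal N$ be any ITPN. Every reachable state of $\mathcal S_{\mathcal N}$ is consistent, and $\approx$, restricted to consistent states, is a bisimulation between $\mathcal S_{\mathcal N}$ and the system $\mapsto$ with initial state $(M_0,0)$. Matching steps can be chosen with the same rational delay and the same transition.*

**Proof.** The restricted relation is exactly
$$I(t)=J(t)\ominus c(t)\ \text{ and }\ c(t)\le\beta_t\ \text{ for enabled }t,\qquad c(t)=0\ \text{ for disabled }t. \tag{$*$}$$
Indeed, $(*)$ implies consistency, so suppose that $I(t)=J(t)\ominus x$ with $0\le x\le\beta_t$. If $\beta_t<\infty$, both $\approx$ and $(*)$ say that $c(t)=x$. If $\beta_t=\infty$, both say that $I(t)^-=\max(0,\alpha_t-c(t))$.

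The initial states satisfy $(*)$ by (1). Now assume $(*)$, and fix $\delta$ and $f$. For an enabled $t$, the delay either leaves both $I(t)$ and $c(t)$ unchanged, or shifts the first and increases the second by $\delta$. By (1),
$$I^\delta(t)=J(t)\ominus c^\delta(t)=\big[\max(0,\alpha_t-c^\delta(t)),\ \beta_t-c^\delta(t)\big]. \tag{2}$$
Substituting (2) into (N) gives
$$f\text{ is active},\qquad \alpha_f\le c^\delta(f),\qquad c^\delta(t)\le\beta_t\ \text{ for all enabled }t. \tag{3}$$
This is equivalent to (R): the bound for an inhibited $t$ already holds by $(*)$, and the upper bound for $f$ is the case $t=f$. So the step is possible in one system iff it is possible in the other.

If it is possible, both systems reach the marking $M'$. A persistent $t$ is enabled in $M'$ and keeps $I^\delta(t)$ and $c^\delta(t)$, which satisfy $(*)$ by (2) and (3). Every other $t$ gets clock $0$ and, if it is enabled in $M'$, the interval $J(t)=J(t)\ominus0$. Hence $(*)$ holds again.

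By induction along a run, every reachable state satisfies $(*)$ for some $c$, and is therefore consistent. ∎

The proof never reads the interval of a disabled transition. It therefore applies unchanged whether such intervals keep decreasing, are frozen, or are left out of the state.

## 4. Folding symbolic states

In a *parametric* net (PITPN), the finite interval bounds are linear expressions in parameters. Each valuation $\pi$ satisfying an initial constraint $K_0$ gives an ITPN with static intervals $J_\pi$.

The symbolic semantics of [1] works on *symbolic states* $U=\phi\parallel s$. Here $\phi$ is a satisfiable constraint and $s$ is a state term whose numeric entries may contain variables. The term also carries a flag that prevents consecutive ticks. The set $[\![U]\!]$ consists of the ground instances of $s$ that satisfy $\phi$. Variables range over the values of ground terms, that is, over integers or rationals.

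A symbolic step adds the guard of a rule to $\phi$, with a fresh variable for any delay, and applies the update of the rule. It therefore denotes exactly the set of corresponding concrete successors.

### 4.1. Soundness and completeness

Fix a PITPN and an ordering of the numeric positions in its state terms: token counts, clocks, arc weights, and finite bounds. Write $s_k(\vec e)$ for the term with flag $k$ and entries $\vec e$.

Each position is identified by the names of places and transitions, and the axioms on the constructors only regroup and reorder named entries. So, for vectors of values $\vec v$ and $\vec w$,
$$s_k(\vec v)=s_l(\vec w)\iff k=l\ \text{ and }\ \vec v=\vec w. \tag{4}$$

For $U=\phi\parallel s_k(\vec e)$ with variables $\vec z$, and fresh variables $\vec x$, let
$$F_U(\vec x)=\exists\vec z\,(\phi\wedge\vec x=\vec e).$$
This abstracts every numeric position, as in the proof of Theorem 5.6 of [1]. If $V$ has flag $l$ and $\vec y$ is another vector of fresh variables, the folding test $U\preceq V$ of [1] asks for a substitution $\sigma$ such that $s_k(\vec x)=s_l(\vec y)\sigma$ and $F_U(\vec x)\Rightarrow F_V(\vec y)\sigma$ is valid.

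**Theorem 4.1 (Soundness and completeness).** *For symbolic states $U$ and $V$ of the same PITPN, $[\![U]\!]\subseteq[\![V]\!]$ iff $U\preceq V$.*

**Proof.** By definition, $[\![U]\!]=\{s_k(\vec v)\mid F_U(\vec v)\}$, and this set is non-empty. By (4), the inclusion therefore holds iff $k=l$ and $F_U(\vec x)\Rightarrow F_V(\vec x)$ is valid. Again by (4), a matching $\sigma$ exists iff $k=l$, and then $\vec y\sigma$ equals $\vec x$ under every valuation. So $U\preceq V$ is the same condition. ∎

### 4.2. Termination

We recall the parametric state-class graph [4, 6]. A class is a set of triples $(\pi,M,\theta)$, where $\theta$ assigns a firing delay $\theta_t\ge0$ to each enabled transition. We consider only the rational points of these sets. The initial class $D_0$ consists of the triples $(\pi,M_0,\theta)$ with $\pi\models K_0$ and $\theta_t\in J_\pi(t)$.

A triple $(\pi,M,\theta)$ can fire an active $f$ if $\theta_f\le\theta_t$ for all active $t$. It then *yields* every $(\pi,M',\theta')$ such that:

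- $\theta'_t=\theta_t-\theta_f$ if $t$ is persistent and active in $M$;
- $\theta'_t=\theta_t$ if $t$ is persistent and inhibited in $M$;
- $\theta'_t\in J_\pi(t)$ if $t$ is newly enabled.

Let $\mathrm{Next}_f(D)$ be the set of triples so yielded by members of $D$. The nodes of the graph are the non-empty sets obtained from $D_0$ by these operations.

Corollary 5.8 of [1] states that symbolic search with folding by $\preceq$ is finite whenever this graph is finite. The following net is a counterexample.

**Example 4.2.** Let $t_1$ and $t_2$ be self-loops on two separate places, each holding one token. Let $J(t_1)=[0,1]$ and $J(t_2)=[0,b]$, where $b\ge0$ is a parameter.

The initial class is given by $\theta_{t_1}\in[0,1]$ and $\theta_{t_2}\in[0,b]$. Firing either transition stays within this class, and firing it at time $0$ already yields the whole class. The graph therefore has one node.

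Suppose that a search terminates and discards only symbolic states whose instances are covered by retained ones. The finitely many retained states then cover every reachable concrete state, since their union contains the initial states and is closed under steps.

No tick exceeds $1$, so a symbolic state reached in $j$ steps satisfies $c(t_2)\le j$. Hence $c(t_2)$ is bounded on the retained states. But for $b=n$, waiting one time unit and firing $t_1$, repeated $n$ times, reaches $c(t_2)=n$. As $n$ is arbitrary, this is a contradiction.

To recover termination, we compare firing domains. Regard a symbolic state as a set $X$ of triples $(\pi,M,c)$, starting from $X_0=\{(\pi,M_0,0)\mid\pi\models K_0\}$. Let $\mathrm{Post}_f(X)$ be its set of successors under $\mapsto$-steps that fire $f$, and define
$$\mathrm{Dom}(X)=\{(\pi,M,\theta)\mid \text{for some }(\pi,M,c)\in X,\ \ \theta_t\ge 0\text{ and }c(t)+\theta_t\in J_\pi(t)\text{ for all enabled }t\}.$$
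Then $\mathrm{Dom}(X_0)=D_0$. Like $\preceq$, the test $\mathrm{Dom}(U)\subseteq\mathrm{Dom}(V)$ is an implication between existentially quantified linear formulas.

**Lemma 4.3.** *If $X$ consists of reachable states, then $\mathrm{Dom}(\mathrm{Post}_f(X))=\mathrm{Next}_f(\mathrm{Dom}(X))$.*

**Proof.** Both sides commute with unions, so let $X=\{(\pi,M,c)\}$. Given a delay $\delta$, put $\delta_t=\delta$ for active $t$ and $\delta_t=0$ otherwise, so that $c^\delta(t)=c(t)+\delta_t$.

($\supseteq$) Let $\theta$ in $\mathrm{Dom}(X)$ yield $\theta'$, and take $\delta=\theta_f$. Then $\delta_t\le\theta_t$ for all enabled $t$, with equality for $f$, so (R) holds. The sum $c'(t)+\theta'_t$ equals $c(t)+\theta_t$ for persistent $t$, and $\theta'_t$ for newly enabled $t$. In both cases it lies in $J_\pi(t)$.

($\subseteq$) Take a step with delay $\delta$ that fires $f$, and let $\theta'$ be in the domain of its target. Set

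- $\theta_f=\delta$;
- $\theta_t=\theta'_t+\delta_t$ for persistent $t$;
- $\theta_t=\max(\delta_t,\alpha_t-c(t))$ for the other enabled $t$.

Then $c(t)+\theta_t\in J_\pi(t)$ in the three cases, by (R), by the choice of $\theta'$, and by (3), respectively. Since $\theta_t\ge\delta_t$ for all enabled $t$, the vector $\theta$ can fire $f$, and it yields $\theta'$. ∎

**Theorem 4.4.** *Consider breadth-first symbolic search from $X_0$ along $\mapsto$-steps, discarding $U$ whenever $\mathrm{Dom}(U)\subseteq\mathrm{Dom}(V)$ for an already retained $V$. The pairs $(\pi,M)$ occurring in retained states are exactly the reachable ones. The search terminates if the state-class graph is finite.*

**Proof.** A reachable $(\pi,M,c)$ has $c(t)\le\beta_t$ by $(*)$, so it admits the vector $\theta_t=\max(0,\alpha_t-c(t))$. Thus a set $X$ of reachable states and its domain $\mathrm{Dom}(X)$ contain the same pairs $(\pi,M)$.

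By Lemma 4.3, the domain of each generated state is a state class. The union of the retained domains contains $D_0$ and is closed under every $\mathrm{Next}_f$. It therefore contains every class, and hence every reachable pair. Conversely, retained states contain only reachable states.

Finally, retained states have pairwise distinct domains, and each has at most $|T|$ successors. If there are finitely many classes, the search stops. ∎

## 5. Related work

**Rewriting logic semantics.** The theory $\mathcal R_0$, the relations $\approx$ and $\preceq$, and the statements behind Theorems 3.3 and 4.1 are due to Arias et al. [1, 2]. We know of no other proof of their bisimulation theorem. Their argument infers from $I(f)^-=0$ that the clock of $f$ lies in $J(f)$, which is where consistency is needed. It also leaves implicit the check that the successor states are related. The invariant $(*)$ supplies both points.

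**Clocks and intervals.** Describing a firing interval as a static interval shifted by a clock is standard. It underlies the strong state classes of Berthomieu and Vernadat [5], and we claim no novelty for it. Our contribution is to use it as the single invariant for $\mathcal R_0$, including inhibition, and to determine its exact relationship with $\approx$. Dal Zilio et al. [7] similarly use the graph of a function as a bisimulation between variants of time Petri nets.

**Folding and state classes.** The proof of Theorem 4.1 in [1] relies on the matching lemma of Rocha et al. [8], which (4) makes unnecessary for these terms. Existential quantification in subsumption tests is studied more generally in [9] and is used for narrowing in [10].

Gardey et al. [11] observe that a bounded net with an infinite upper bound can have infinitely many clock zones. Example 4.2 obtains the same effect from a parameter. Lemma 4.3 is the classical correctness property of state classes [4, 6, 12], proved here directly for the clock states of $\mathcal R_0$.

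## 6. Concluding remarks

The bisimulation theorem of [1] follows from the invariant $I(t)=J(t)\ominus c(t)$. Under this invariant the two semantics have equivalent guards, and their updates preserve it. The argument covers unbounded nets, inhibitor arcs, and infinite upper bounds, and it excludes only inconsistent states, which no run reaches.

Our results on folding concern the procedures as defined mathematically; we have not run or modified the Maude implementation. Whether folding on firing domains also helps in practice remains to be tested.
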